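# Counting all cuts from the $n^2$ lightest ones, with sharp exponents for the minimum range cut heuristic and random contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a connected undirected network with $n$ vertices and minimum cut value $\lambda$, let $N(x)$ be the number of cuts of value at most $x$. We first show that the growth rate of $N$ is decided by the $n^2$ lightest cuts. If $0<\beta\le2$ and $N(\alpha\lambda)\le n^{\beta\alpha}$ for $1\le\alpha<2/\beta$, then $N(\alpha\lambda)\le n^{(\beta+o(1))\alpha}$ for every $\alpha\ge1$.

We then analyze the minimum range cut heuristic of Dai et al. and the plain contraction algorithm of Karger on multigraphs. One run of either returns an $\alpha$-approximate minimum cut with probability at least $n^{-2/\alpha-o(1)}$, and the exponent is best possible. Thus $\sqrt n$ runs give ratio $4+o(1)$ with high probability. For each fixed odd $\lambda\ge3$, the worst-case probability of returning a minimum cut is $n^{-2+2/\lambda+o(1)}$ for the heuristic and $n^{-2+2/(\lambda+1)+o(1)}$ for contraction.

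## 1. Introduction

This paper proves a new counting theorem for the cuts of a network. We use it to answer two questions of Dai, Imai, Iwano, Katoh, Ohtsuka and Yoshimura [3] about their minimum cut heuristic.

Let $G=(V,E)$ be a connected undirected network with $n$ vertices and positive capacities $c(e)$. A multigraph is a network with unit capacities. For $\emptyset\ne X\subsetneq V$, the *cut* $\delta(X)$ consists of the edges joining the two *sides* $X$ and $V\setminus X$. Its *value* is $d(X)=c(\delta(X))$. We list the values of all cuts, with multiplicity, as $\lambda=\lambda_1\le\lambda_2\le\cdots$. We write $N(x)$ for the number of cuts of value at most $x$.

The estimate $N(\alpha\lambda)\le n^{O(\alpha)}$ is a basic tool in graph sampling and network reliability. Karger and Stein [12] obtained the exponent $2\alpha$, and Karger [11] improved it to $\lfloor2\alpha\rfloor$ for fixed $\alpha$. Cong and Xu [2] recently obtained the sharp exponent for cuts of value strictly below $\alpha\lambda$. These bounds describe the worst network, and a particular network may have far fewer cuts. Harris and Srinivasan [7] gave refinements in terms of the failure probability and the parity of $\lambda$. Gupta, Harris, Lee and Li [6] showed how to exploit the assumption that there are only $O(n)$ light cuts.

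Our first result says that whatever growth rate the lightest cuts obey is obeyed by all cuts.

**Theorem 1.** *For every $\varepsilon>0$ there is an $n_0$ such that the following holds for every connected network with $n\ge n_0$ vertices and every $\beta\in(0,2]$. If $N(\alpha\lambda)\le n^{\beta\alpha}$ for $1\le\alpha<2/\beta$, then*
$$N(\alpha\lambda)\le n^{(\beta+\varepsilon)\alpha}\qquad\text{for all }\alpha\ge1 .$$

For $\beta=2$ the hypothesis is empty, and we recover the classical exponent up to $\varepsilon$. The range $\alpha<2/\beta$ cannot be shortened. To see this, take a cycle whose minimum cuts have value $\alpha_0\lambda$, where $1<\alpha_0<2/\beta$, and attach a pendant edge of capacity $\lambda$.

Now give the edges of a multigraph independent uniform weights $w(e)\in[0,1]$. For a cut $C$, put
$$s_0(C)=\max_{e\in C}w(e),\qquad s_1(C)=\max_{e\in C}w(e)-\min_{e\in C}w(e).$$
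Let $C_\theta$ be a cut minimizing $s_\theta$. The cut $C_0$ is the output of Karger's contraction algorithm [9], with edges contracted in order of decreasing weight. The cut $C_1$ is a *minimum range cut*, which can be found in $O(|E|+n\log n)$ time [13].

The heuristic of [3] computes $C_1$ for $l$ independent weight functions and keeps the smallest cut found. It performed well in experiments with $l=\sqrt n$. Its authors asked for a theoretical estimate of how close its answer is to the optimum. They also asked for a provable distinction between its success probability and Karger's. They observed that Karger's cut is among the cuts generated while $C_1$ is computed, but this gives no bound for $C_1$ itself.

**Theorem 2.** *For every $\varepsilon>0$ there is an $n_0$ such that the following holds. Let $G$ be a multigraph with $n\ge n_0$ vertices and $\lambda\ge2$, let $C^*$ be a minimum cut, and let $L\ge\lambda$ and $\theta\in\{0,1\}$. Then*
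$$\Pr\{C_\theta=C^*\text{ or }|C_\theta|<L\}\ \ge\ n^{-2(\lambda-\theta)/(L-\theta)-\varepsilon}.$$
*Conversely, if $L>\lambda$ is an even integer, there is a multigraph with $n$ vertices and minimum cut value $\lambda$ on which, for both values of $\theta$,*
$$\Pr\{|C_\theta|<L\}=O\big(n^{-2(\lambda-\theta)/(L-\theta)}\ln^5n\big).$$

Three choices of $L$ are of particular interest.

(1) With $L=\lambda$, each particular minimum cut is the minimum range cut with probability at least $n^{-2-o(1)}$.

(2) With $L=\alpha\lambda$, one run is an $\alpha$-approximation with probability at least $n^{-2/\alpha-o(1)}$. Hence, for fixed $0<\kappa<2$, the heuristic with $l=n^\kappa$ has ratio $2/\kappa+o(1)$ with high probability. No smaller constant is valid for all multigraphs.

(3) With $L=\lambda+1$ and $\lambda\ge3$ fixed and odd, the worst-case exponent for finding a minimum cut is $2-2/\lambda$ for the heuristic and $2-2/(\lambda+1)$ for contraction. For $\lambda=3$, this is $n^{-4/3}$ against $n^{-3/2}$. The advantage vanishes as $\lambda$ grows.

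The exponent $2/\alpha$ is familiar for a modified contraction algorithm that also examines the degrees of all intermediate supervertices; see [9, 4]. In that algorithm, either a light supervertex appears and is recorded, or the minimum cut is likely to survive. Theorem 2 concerns only the final cut. A light cut must then outlast exponentially many heavier ones, and this is the reason for the counting theorem. We do not obtain a faster minimum cut algorithm: exact algorithms run in near-linear time [11], and a linear-time one has recently been announced [5].

Following Karger [11], we describe a cut by the few edges in which it meets a suitable spanning tree. We then separate two kinds of information about these edges. Information shared by two of them costs each edge only half, by Shearer's inequality [1]. Information private to one edge means that this edge can slide along a path of the tree. The segments of such paths form at most $n^2$ cuts, to which the hypothesis applies. We also use the standard devices of exponential clocks and of counting cuts through their survival probabilities [6, 10, 12].

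The paper is organized as follows. Section 2 states a stronger form of Theorem 1 and derives Theorems 1 and 2 from it. Section 3 proves the stronger form. Section 4 treats network reliability and $s$–$t$ cuts, and Section 5 lists open problems.

## 2. Analysis of the heuristic

We need to count cuts even when the edges of a given set $D$ are free of charge.

**Theorem 3.** *For all $\gamma,\eta>0$ there is an $n_0$ with the following property. Suppose that a connected network with $n\ge n_0$ vertices and a number $\tau>0$ satisfy*
$$\tau\lambda\ge\gamma\ln n,\qquad \tau\lambda_r\ge\ln r\quad\text{for all }r\le n^2. \tag{1}$$
*Then, for every $D\subseteq E$ and $y\ge0$, the number of cuts $C$ with $c(C\setminus D)\le y$ is at most*
$$2\cdot16^{c(D)/\lambda}\,e^{(1+\eta)\tau y}.$$

Here and below, $r$ runs only over indices for which $\lambda_r$ exists.

**Proof of Theorem 1.** Assume $\varepsilon\le1$. Put $\beta'=\max(\beta,\varepsilon/2)$ and $\tau=\beta'\ln n/\lambda$. Let $r\le n^2$ and $\alpha=\lambda_r/\lambda$. If $\alpha<2/\beta$, then $r\le N(\lambda_r)\le n^{\beta\alpha}$. Otherwise $r\le n^2\le n^{\beta\alpha}$. Thus (1) holds with $\gamma=\varepsilon/2$. Theorem 3 with $D=\emptyset$ and $\eta=\varepsilon/8$ gives $N(\alpha\lambda)\le2n^{(\beta+3\varepsilon/4)\alpha}$ for all $\alpha\ge1$. □

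Fix $\theta\in\{0,1\}$. Given $t>0$, call a cut $C$ *narrow* if $s_\theta(C)\le e^{-t}$.

**Lemma 4.** *With $u=t(|C|-\theta)$, we have $e^{-u}\le\Pr\{C\text{ is narrow}\}\le(1+u)e^{-u}$. If $C$ meets an edge set $D$ and $y=|C\setminus D|$, then, given any weights on $D$, the cut $C$ is narrow with probability at most $(1+2ty)e^{-ty}$.*

**Proof.** Both claims are immediate for $\theta=0$. Let $\theta=1$ and $\omega=e^{-t}$. By [3, Lemma 1], a cut with $k$ edges has range at most $\omega$ with probability $\omega^{k-1}(1+(k-1)(1-\omega))$. Since $1-\omega\le t$, the first claim follows.

For the second, let $z$ be the weight of an edge of $C\cap D$. Let $a$ be the least of $z$, $1-\omega$ and the weights on $C\setminus D$. If $C$ is narrow, then $z$ and all weights on $C\setminus D$ lie in $[a,a+\omega]$. The case $a=\min(z,1-\omega)$ contributes at most $\omega^y$. Otherwise $a$ is one of the $y$ random weights and lies in $[z-\omega,z]\cap[0,1-\omega]$. This contributes at most $y\min(\omega,1-\omega)\,\omega^{y-1}\le2ty\,\omega^y$. □

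### 2.1. The lower bound in Theorem 2

Assume $\varepsilon\le1$ and put $\gamma=\varepsilon/10$. Constants in this subsection depend only on $\gamma$. Let $t_0=(2+5\gamma)\ln n/(L-\theta)$, and let $t$ be the least number $t\ge t_0$ such that
$$t(\lambda_r-\theta)\ge(1+\gamma)\ln r+\gamma\ln n\qquad\text{for all }r\le n^2. \tag{2}$$
Call a cut $C$ *bad* if $|C|\ge L$ and $C\ne C^*$. It suffices to bound from below the probability that some cut is narrow and no bad cut is narrow.

We choose a family $\mathcal D$ of cuts as follows.

- If $t=t_0$, let $\mathcal D=\{C^*\}$.
- If $t>t_0$, equality holds in (2) for some $r$. Let $\mathcal D$ consist of the $r$ lightest cuts.

Let $Y$ be the number of narrow members of $\mathcal D$. By Lemma 4, $\mathrm E Y\ge e^{-t_0(\lambda-\theta)}$ in the first case, and $\mathrm EY\ge r^{-\gamma}n^{-\gamma}\ge n^{-3\gamma}$ in the second. In both cases,
$$\mathrm EY\ge n^{-2(\lambda-\theta)/(L-\theta)-5\gamma}. \tag{3}$$

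Every $D\in\mathcal D$ satisfies $t(|D|-\theta)\le(2+5\gamma)\ln n$. Since $t(\lambda-\theta)\ge\gamma\ln n$, we get $|D|=O(\lambda)$. Moreover,
$$t|C\setminus D|\ge\tfrac\gamma2\ln n\qquad\text{for every bad }C\text{ and every }D\in\mathcal D. \tag{4}$$
In the first case, $C\triangle C^*$ is a cut and $|C|\ge|C^*|$, so $|C\setminus C^*|\ge\lambda/2$. In the second case, $t(|C|-|D|)\ge(2+5\gamma)\ln n-(2+3\gamma)\ln n$.

Put
$$\tau=\frac{t}{1+\gamma+\theta t/(2\ln n)}.$$
By (2) and $\ln r\le2\ln n$, we have $\tau\lambda_r\ge\ln r$ for $r\le n^2$. Also $t\lambda\ge\gamma\ln n+\theta t$ gives $\tau\lambda\ge(\gamma/2)\ln n$. We may therefore apply Theorem 3 with $\eta=\gamma/8$. Note that $(1+\eta)/(1+\gamma/2)\le1-\gamma/4$.

First, for $D\in\mathcal D$, only $O(e^{(1-\gamma/4)u})$ cuts satisfy $t|C\setminus D|\le u$. Summing over unit intervals of $u$ gives
$$\sum_{C:\ t|C\setminus D|\ge u}(1+2t|C\setminus D|)\,e^{-t|C\setminus D|}=O(e^{-\gamma u/8})\qquad(u\ge0). \tag{5}$$

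Second, let $y\ge L$. Then $t(y-\theta)\ge2\ln n$, so the denominator of $\tau$ is at least
$$\gamma+\frac y{y-\theta}\ \ge\ \Big(1+\frac\gamma2\Big)\frac y{y-\theta}.$$
Hence $N(y)\le2e^{(1-\gamma/4)t(y-\theta)}$. By Lemma 4 and the same summation,
$$\sum_{C:\ |C|\ge L}\Pr\{C\text{ is narrow}\}=o(1). \tag{6}$$

Now condition on a given $D\in\mathcal D$ being narrow. Cuts disjoint from $D$ are unaffected, and Lemma 4 applies to the other cuts. By (4), (5) and (6), the expected number of narrow bad cuts is $o(1)$.

The conditional expectation of $Y$ is $O(1)$. Indeed, the members meeting $D$ contribute $O(1)$ by (5) with $u=0$. By (2), the others contribute at most $O(\ln n)\,n^{-\gamma}\sum_r r^{-1-\gamma}=o(1)$.

Let $\mathcal E$ be the event that no bad cut is narrow. We have shown that $\mathrm E[Y\mathbf 1_{\mathcal E}]\ge\mathrm EY/2$ and $\mathrm E[Y^2]=O(\mathrm EY)$. The Cauchy–Schwarz inequality gives $\Pr\{Y>0,\ \mathcal E\}=\Omega(\mathrm EY)$, and (3) completes the proof. □

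### 2.2. The upper bound in Theorem 2

Take a cycle on $n-1$ vertices in which every link consists of $L/2$ parallel edges. Attach one more vertex by $\lambda$ parallel edges. These $\lambda$ edges form the only cut $C^*$ of size less than $L$.

Define $\omega=e^{-t}$ by $n^2\omega^{L-\theta}=\ln^4n$. Let $h=1$ if $\theta=0$, and $h=\lfloor1/\omega\rfloor$ if $\theta=1$. Consider the windows $[(i-1)\omega,i\omega)$ for $1\le i\le h$. All weights of a link fall in a given window with probability $q=\omega^{L/2}$, and $h(nq)^2\ge\frac12\ln^4n$.

A given window receives fewer than two links with probability $\exp(-\Omega(\min\{nq,(nq)^2\}))$. Multinomial counts are negatively associated [8], and $hnq\ge\sqrt{h(nq)^2}$. So, except with probability $e^{-\Omega(\ln^2n)}$, some window receives two links, and these form a narrow cut.

In that event, $C_\theta=C^*$ requires $C^*$ to be narrow. By Lemma 4, this has probability at most
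$$(1+2\ln n)\,\big(n^{-2}\ln^4n\big)^{(\lambda-\theta)/(L-\theta)}.\qquad\square$$

## 3. Proof of the counting theorem

Multiply all capacities by $\tau$, so that we may take $\tau=1$. Then $\lambda\ge\gamma\ln n$, and (1) has the following consequence.

$(\ast)$ *A family of at most $n^2$ cuts, each of value at most $y$, has at most $e^y$ members.*

Fix $\eta\in(0,1)$ and a constant $M$. In Sections 3.1–3.3 we assume $\lambda\le x\le M\ln n$. The notation $O(\cdot)$ and $o(\cdot)$ hides dependence on $\gamma,\eta,M$ only, and $n$ is sufficiently large. A subfamily is *large* if it contains an $n^{-o(1)}$ fraction of the family.

### 3.1. Solid cuts and block systems

Put $b=(\ln n)^{3/4}$. A cut is *solid* if every nonempty proper subset of either side is joined to the rest of that side by capacity at least $b$.

A *block system* for a family $\mathcal F$ of cuts consists of:

- pairwise disjoint vertex sets, called *blocks*, each with a spanning tree made of edges of $G$;
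- a *type* in $\{1,\dots,p\}$ for each block;
- numbers $a_1,\dots,a_p\ge\lambda/3$.

We require the following for each type $i$.

(B1) Every $C\in\mathcal F$ splits exactly one block of type $i$, and contains exactly one edge $f_i$ of the tree of that block.

(B2) The edges of $C$ inside that block have capacity at least $a_i$.

(B3) As $C$ ranges over $\mathcal F$, the edge $f_i$ takes at most $e^{2a_i+5}$ values.

The *weight* of the system is $A=\sum_ia_i$. If $\mathcal F$ is nonempty and its cuts have value at most $x$, then $A\le x$ and $p\le3x/\lambda$.

**Lemma 5.** *Let $\mathcal F$ be a family of solid cuts of value at most $x$, with a block system of weight $A$. Then either $|\mathcal F|\le e^{(1+4\eta)x}n^{o(1)}$, or some large subfamily has a block system of weight at least $A+\eta\lambda/3$.*

Start with all solid cuts of value at most $x$ and the empty system. The second alternative can occur at most $3x/(\eta\lambda)=O(1)$ times. This proves the next lemma.

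**Lemma 6.** *There are at most $e^{(1+4\eta)x}n^{o(1)}$ solid cuts of value at most $x$.*

### 3.2. Proof of Lemma 5

The five steps are listed in Fig. 1. We pass to a large subfamily a bounded number of times, and always call the current family $\mathcal F$.

> **Procedure** *Improve-Blocks*
>
> (1) Extend the block trees to a spanning tree, and describe each cut by its tree edges.
> (2) For each cut, divide the tree into parts containing one such edge each.
> (3) Sample edges of $G$, and group the tree edges into cells.
> (4) Refine the cells so that two edges in one cell bound a light cut.
> (5) Bound the size of the family, or turn the cells into new blocks.

*Fig. 1. The steps in the proof of Lemma 5.*

**Step (1).** Contract the blocks. For each edge $e$ that does not become a loop, let $\ell(e)$ be the fraction of cuts in $\mathcal F$ containing $e$. By (B2), $\sum_ec(e)\ell(e)\le x-A$. Let $T'$ be a minimum spanning tree of the contracted graph with respect to $\ell$. List its edges as $g_1,g_2,\dots$ in nonincreasing order of $\ell$.

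For $s\ge0$, let $J$ be the number of indices $r$ with $\ell(g_r)>s$. The edges with $\ell(e)\le s$ form $J+1$ components. The cuts around any $J$ of these components are distinct, so by (1) their total value is at least $\sum_{r\le J}\max(\lambda,\ln r)$. Every edge of these cuts has $\ell(e)>s$ and is counted at most twice. Integrating over $s$ gives
$$\tfrac12\sum_r\ell(g_r)\max(\lambda,\ln r)\le x-A .$$

Give $g_r$ the price $(\ln r+\eta\lambda)/2$. The average total price of $C\cap T'$ over $C\in\mathcal F$ is at most $x-A+\eta x$. By Markov's inequality, at least an $\eta/3$ fraction of the cuts have total price at most $x-A+2\eta x$. Keep these cuts. Each contains at most $6x/(\eta\lambda)=O(1)$ edges of $T'$.

Let $T$ be the union of $T'$ and the block trees. It is a spanning tree of $G$, so a cut $C$ is determined by $C\cap T$. List this set as $f_1,\dots,f_j$, with $f_1,\dots,f_p$ as in (B1) and the remaining edges in order of their index in $T'$. We call these edges the *tokens* of $C$.

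Pass to a large subfamily on which $j$ is fixed and, for each $i>p$, the number $\lceil\log_2r\rceil$ with $f_i=g_r$ is fixed. For $i>p$, put $a_i=\frac12\lceil\log_2r\rceil\ln2$. Then (B3) holds for all $i\le j$. Using $p\le3x/\lambda$, we obtain
$$\sum_{i=1}^j\Big(a_i+\frac{\eta\lambda}2\Big)\le\Big(A+\frac32\eta x\Big)+(x-A+2\eta x)+j\le(1+4\eta)x. \tag{7}$$
If $j=1$, then $|\mathcal F|<n$, and $(\ast)$ gives the first alternative. Assume from now on that $j\ge2$.

**Step (2).** Form a tree $\hat T$ of maximum degree three with $O(n)$ nodes. To do so, subdivide every edge of $T$ by a *midpoint*, and expand each vertex of high degree into a path, one node of which represents that vertex. We identify each edge of $T$ with its midpoint.

Recursively split $\hat T$ into *pieces* until only single nodes remain. Each split deletes an edge that leaves at most three quarters of the nodes in either half. The depth of the recursion is $O(\log n)$, and distinct pieces of the same depth are disjoint. For a piece $K$, let $\partial K$ be the set of its nodes that have a neighbor outside $K$. Then $|\partial K|=O(\log n)$.

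Fix $C\in\mathcal F$. Call the splitting edge of a piece a *separator* if both halves contain tokens of $C$. There are $j-1$ separators, and any two tokens are separated by one of them. Deleting them therefore leaves $j$ subtrees $T_1,\dots,T_j$ with $f_i\in T_i$. Let $V_i$ be the set of vertices of $G$ in $T_i$. Two vertices of $V_i$ lie on opposite sides of $C$ exactly when $f_i$ separates them in $\hat T$.

Let $K_i$ be the largest piece containing $f_i$ and no other token. It contains no separator, so $K_i\subseteq T_i$. The splitting edge of its parent is a separator incident with $T_i$.

Every separator incident with $T_i$ is the splitting edge of a piece containing $K_i$. Indeed, suppose that the splitting edge of a piece $P$ is a separator. Each token outside $P$ is cut off from $P$ by a separator belonging to an ancestor of $P$. So the two subtrees incident with the splitting edge of $P$ have their tokens in $P$.

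Pass to a large subfamily on which the following data are fixed: the depth of each $K_i$, the pairs $T_i,T_k$ that are joined by a separator, and the depth of each such separator. Let $S_i$ be the list of separators incident with $T_i$, directed away from $T_i$. On this subfamily, $f_i$ determines $K_i$. The objects $K_i$ and $S_i$ determine each other, and either determines $T_i$.

For distinct midpoints $f,f'$, let $U(f,f')$ be the component of $\hat T-\{f,f'\}$ lying between them. We use the same symbol for its nonempty set of vertices of $G$. The cut around this set meets $T$ exactly in $\{f,f'\}$.

**Step (3).** Put $\rho=(\ln n)^{-1/2}$. Sample each edge $e$ of $G$ independently with probability $1-e^{-\rho c(e)}$. Call $C\in\mathcal F$ *good* if

(a) no edge of $C$ is sampled, and

(b) for each $i$, every component of $\hat T-f_i$ contained in $K_i$ includes an end of a sampled edge leaving $V_i$.

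Condition (a) has probability at least $e^{-\rho x}=n^{-o(1)}$. Consider a component as in (b), with vertex set $R$. It lies within one side of $C$. It is not the whole side, because $j\ge2$. By solidity, edges of total capacity at least $b$ join $R$ to the rest of that side. These edges are not in $C$. They all leave $V_i$, because $V_i\setminus R$ lies on the other side of $C$. Hence, given (a), condition (b) fails with probability at most $2je^{-\rho b}=o(1)$.

We also require the following property of the sample.

(c) Let $V'$ be the vertex set of a component of $\hat T$ minus at most $j$ edges, and let $f,f'$ be distinct midpoints. If the edges from $U(f,f')$ to $V\setminus V'$ have capacity at least $\ln^2n$, then one of them is sampled.

Property (c) fails with probability at most $n^{O(1)}e^{-\rho\ln^2n}$, which is $o(e^{-\rho x})$. So there is a sample satisfying (c) for which the good cuts form a large subfamily. Fix such a sample and keep the good cuts.

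Let $W_i$ consist of $\partial K_i$ and the ends in $V_i$ of the sampled edges leaving $V_i$. This set is determined by $K_i$. A midpoint $f\notin W_i$ induces a *split* of $W_i$, namely its unordered partition by the two components of $\hat T-f$. Define
$$y_i=\begin{cases}(K_i,\ f_i)&\text{if }f_i\in\partial K_i,\\(K_i,\ \text{the split of }W_i\text{ by }f_i)&\text{otherwise.}\end{cases}$$
This is a function of $f_i$. An *$i$-cell* is the set of all values of $f_i$ on $\mathcal F$ that share one value of $y_i$.

If $f_i\notin\partial K_i$, both classes of the split are nonempty. A component of $\hat T-f_i$ that is not contained in $K_i$ meets $\partial K_i$, and any other component meets $W_i$ by (b).

Consider an $i$-cell with $q\ge2$ members. They all separate the same two nodes of $W_i$, so they lie on a path. List them in order as $h_1,\dots,h_q$, and call $U=U(h_1,h_q)$ the *body* of the cell. Since $h_1$ and $h_q$ induce the same nontrivial split, $U$ contains no node of $W_i$. In particular, $U\subseteq K_i$.

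For fixed $i$, the bodies are pairwise disjoint. This is clear for cells with different $K_i$. For cells with the same $K_i$, a midpoint in $U$ splits $W_i$ either trivially or as $h_1$ does. So $U$ contains no member of another cell having a body. But of two distinct intersecting bodies, one would contain an extreme member of the other cell.

**Step (4).** Every body satisfies
$$d(U)\le2x+\ln^2n .$$
The edges from $U$ to $V\setminus V_i$ are unsampled, so they have capacity less than $\ln^2n$ by (c). An edge from $U$ to $V_i\setminus U$ has its ends separated by $h_1$ or by $h_q$. It therefore belongs to one of two fixed cuts of $\mathcal F$, having $f_i=h_1$ and $f_i=h_q$ respectively.

For $f=h_k$ with $1<k<q$, define two numbers:

- $\mu(f)$ is the capacity between $U(h_1,f)$ and $V\setminus U$;
- $a(f)$ is the capacity of the edges inside $U$ whose ends are separated by $f$.

The edges counted by $a(f)$ belong to every cut of $\mathcal F$ with $f_i=f$, so $a(f)\le x$. Give $f$ the label $(\lfloor\mu(f)\rfloor,\lfloor a(f)\rfloor)$. Label $h_1$ *first* and $h_q$ *last*. The member of a one-element cell is labeled *first*.

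There are $O(\log^3n)$ labels. Pass to a large subfamily on which the label of each $f_i$ is fixed. We keep the cells and bodies already defined.

Suppose that distinct members $f,f'$ of one cell have the same label $(m,a)$. An edge leaving $U(f,f')$ either leaves $U$, or is counted by $a(f)$ or $a(f')$. Hence
$$d(U(f,f'))\le|\mu(f)-\mu(f')|+a(f)+a(f')\le2a+3. \tag{8}$$

**Step (5).** Let $Q_i$ be the number of ordered pairs $(f,f')$ of values of $f_i$ on the current family that lie in a common $i$-cell. We allow $f=f'$. We claim that
$$2\ln|\mathcal F|\le\sum_{i=1}^j\ln Q_i+O(\log\log n). \tag{9}$$

Choose $C\in\mathcal F$ uniformly, and let $H$ denote entropy. We use Shearer's inequality [1] in the following form. If each coordinate of a random vector $Z$ occurs in at least two of the subvectors $Z_1,\dots,Z_j$, then $2H(Z)\le\sum_iH(Z_i)$.

Let $S=(S_1,\dots,S_j)$. Each separator occurs in two of the lists, so
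$$2H(S)\le\sum_iH(S_i).$$

By (a), both ends of a sampled edge lie on the same side of $C$. Let $B_{ik}=B_{ki}$ be the unordered partition, according to side, of the sampled edges between $V_i$ and $V_k$. Put $B_i=(B_{ik})_{k\ne i}$, and let $B$ be the list of all $B_{ik}$. Shearer's inequality, applied conditionally on $S$, gives
$$2H(B\mid S)\le\sum_iH(B_i\mid S).$$

The variable $y_i$ determines $S_i$, and together with $S$ it determines $B_i$. Thus $H(y_i)\ge H(S_i)+H(B_i\mid S)$. Adding the two inequalities, we get
$$2H(S,B)\le\sum_iH(y_i).$$

Conversely, given $S$ and $B$, the variable $y_i$ has only $O(\log n)$ possible values. There are $O(\log n)$ choices of $f_i$ in $\partial K_i$. Otherwise, there are $O(\log n)$ splits of $\partial K_i$ by a midpoint, and at most $2^j$ ways to combine such a split with the known splits $B_{ik}$.

Since the tokens determine $C$, it follows that
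$$2H(C)\le2H(S,B)+2\sum_iH(f_i\mid S,B)\le\sum_i\big(H(y_i)+2H(f_i\mid y_i)\big)+O(\log\log n).$$
The $i$th summand is the entropy of two copies of $f_i$ that are conditionally independent given $y_i$. It is therefore at most $\ln Q_i$. This proves (9).

If $Q_i\le e^{2a_i+\eta\lambda}$ for every $i$, then (7) and (9) give the first alternative of the lemma.

Otherwise fix $i$ with $Q_i>e^{2a_i+\eta\lambda}$. By (B3), at least half of the pairs counted by $Q_i$ have $f\ne f'$. So the label of $f_i$ has the form $(m,a)$. These pairs give at least $Q_i/4$ and at most $n^2$ distinct cuts $\delta(U(f,f'))$. By (8) and $(\ast)$,
$$Q_i\le4e^{2a+3}\le e^{2a+5},\qquad\lambda\le2a+3 .$$
In particular, $a\ge a_i+\eta\lambda/3$ and $a\ge\lambda/3$.

Select each body of an $i$-cell independently with probability $1/2$. Keep a cut if the body containing $f_i$ is selected and no other token of the cut lies in a selected body. The body containing $f_i$ lies in $K_i$, so it contains no other token. Each cut is thus kept with probability at least $2^{-j}$. Fix a selection that keeps a large subfamily.

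The selected bodies, with their subtrees of $T$, become the blocks of one type, with number $a$. If $i\le p$, they replace the old blocks of type $i$. If $i>p$, they form a new type.

The tree of an old block of any other type contains no value of $f_i$. Such a block is therefore either disjoint from a given body or contained in it. Discard the old blocks contained in selected bodies. A kept cut splits none of these, since none of its tokens other than $f_i$ lies in a selected body.

Conditions (B1)–(B3) persist for the other types. For the selected bodies, (B1) holds by the choice of the kept cuts, (B2) holds because $a(f_i)\ge a$, and (B3) holds because $Q_i\le e^{2a+5}$. The weight has increased by at least $\eta\lambda/3$. □

### 3.3. All cuts of bounded value

**Lemma 7.** *For fixed $\gamma,\eta,M$ and sufficiently large $n$, we have $N(x)\le e^{(1+\eta)x}$ for all $x\le M\ln n$.*

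**Proof.** We may assume $x\ge\lambda$. If a cut is not solid, one of its sides $X$ splits into nonempty sets $R,R'$ joined by capacity less than $b$. Then
$$\delta(X)=\delta(R)\triangle\delta(R'),\qquad d(R)+d(R')\le d(X)+2b .$$
Each of the two new cuts has value at most $d(X)+2b-\lambda$.

Repeating this operation expresses any cut of value at most $x$ as the symmetric difference of $k$ solid cuts. Each has value at most $x$, and their total value is at most $x+2b(k-1)$. Each also has value at least $\lambda$, so $k\le2x/\lambda=O(1)$.

There are $n^{o(1)}$ choices for $k$ and for the ceilings of the $k$ values. Lemma 6, with $M+1$ in place of $M$, now gives $N(x)\le e^{(1+4\eta)x}n^{o(1)}\le e^{(1+5\eta)x}$. Replace $\eta$ by $\eta/5$. □

### 3.4. Removing the bound on the value

Let each edge $e$ arrive at an independent exponential time of rate $c(e)$. A cut is *alive* as long as none of its edges has arrived.

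**Lemma 8.** *Consider a network with $k$ vertices in which every cut has value at least $\nu$. Forbid the arrival of a set of edges of total capacity at most $x$, and put $k^*=\max(1,4x/\nu)$. The probability that the arrived edges form more than $k^*$ components at time $s$ is at most $(k/k^*)e^{-\nu s/4}$.*

**Proof.** While there are $k'>k^*$ components, the permitted edges between them have capacity at least $k'\nu/2-x\ge k'\nu/4$. Thus the expectation of $k'\mathbf 1_{\{k'>k^*\}}$ decays at rate at least $\nu/4$. Apply Markov's inequality. □

**Proof of Theorem 3.** Put $M=8/\eta$. By Lemma 7, the expected number of cuts of value at most $M\ln n$ that are alive at time $1+2\eta$ is at most
$$\sum_{k\ge\lfloor\lambda\rfloor}e^{(1+\eta)(k+1)}e^{-(1+2\eta)k}=o(1).$$
If none is alive, contract the arrived edges and apply Lemma 8 with $\nu=M\ln n$, $x=0$ and $s=\eta$. It follows that the arrived edges connect $G$ at time $1+3\eta$ with probability $1-o(1)$.

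Now let $\mathcal F$ be the family of cuts $C$ with $c(C\setminus D)\le y$, and put $x=y+c(D)$. We may assume that $\mathcal F$ is nonempty, so $x\ge\lambda$. Forbid the edges of $D$, and run the process until time $1+4\eta$. Each $C\in\mathcal F$ is then alive with probability at least $e^{-(1+4\eta)y}$.

Conditioning on this event amounts to forbidding $C\cup D$. In the unrestricted process, the expected number of edges of $C\cup D$ that arrive by time $1+3\eta$ is at most $4x$. So, with probability at least $0.8$, the arrived edges connect $G$ at that time and at most $40x$ of them lie in $C\cup D$. Removing those edges leaves at most $40x+1$ components.

Apply Lemma 8 with $\nu=\lambda$ for the remaining time $\eta$. The probability that more than $4x/\lambda$ components then remain is at most $11\lambda e^{-\eta\lambda/4}=o(1)$. Hence, given that $C$ is alive, there are at most $4x/\lambda$ components with probability at least $1/2$.

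Whenever there are at most $4x/\lambda$ components, at most $16^{x/\lambda}$ cuts are alive. Therefore
$$\tfrac12|\mathcal F|\,e^{-(1+4\eta)y}\le16^{x/\lambda}.$$
Since $\lambda\ge\gamma\ln n$, this gives $|\mathcal F|\le2\cdot16^{c(D)/\lambda}e^{(1+5\eta)y}$ for large $n$. Replace $\eta$ by $\eta/5$ and undo the scaling. □

## 4. Network reliability and $s$–$t$ cuts

### 4.1. Network reliability

Let each edge fail independently with probability $e^{-tc(e)}$, and let $P$ be the probability that the network becomes disconnected. The minimum cut alone determines $P$ within a factor $n^2$; see [10]. For reliable networks, the $n^2$ lightest cuts determine it within a factor $n^{o(1)}$.

**Theorem 9.** *Fix $\gamma,\varepsilon>0$, and put $\zeta=\max_{r\le n^2}re^{-t\lambda_r}$. If $n$ is sufficiently large and $\zeta\le n^{-\gamma}$, then $\Omega(\zeta)\le P\le n^\varepsilon\zeta$. The implied constant depends only on $\gamma$ and $\varepsilon$.*

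**Proof.** Put $u_0=2\ln n+\ln(1/\zeta)$ and $\tau=2t\ln n/u_0$. For $r\le n^2$ we have $t\lambda_r\ge\ln r+\ln(1/\zeta)$. Hence (1) holds, with $2\gamma/(2+\gamma)$ in place of $\gamma$. Apply Theorem 3 with $\eta=\min(\gamma,\varepsilon)/4$. The number $\sigma=(1+\eta)\tau/t$ is bounded away from $1$ from below it, since $\tau/t\le2/(2+\gamma)$.

The failure probabilities of the $n^2$ lightest cuts sum to at most $\sum_{r\le n^2}\zeta/r=O(\zeta\ln n)$. Every other cut has $tc(C)\ge u_0$. At most $2e^{\sigma u}$ cuts have $tc(C)\le u$, so the other cuts contribute $O(e^{-(1-\sigma)u_0})=O(n^{2\eta}\zeta)$. This proves the upper bound.

For the lower bound, let $r$ attain $\zeta$, and let $Y$ count the failed cuts among the $r$ lightest. Then $\mathrm EY\ge\zeta$. Each such cut $D$ has $c(D)/\lambda\le1+2/\gamma$. By Theorem 3, $\sum_Ce^{-tc(C\setminus D)}=O(1)$. Thus $\mathrm E[Y^2]=O(\mathrm EY)$, and $P\ge(\mathrm EY)^2/\mathrm E[Y^2]=\Omega(\zeta)$. □

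### 4.2. Minimum $s$–$t$ cuts

The heuristic of [3] was also proposed for minimum $s$–$t$ cuts. No guarantee like Theorem 2 holds for that problem.

Join $s$ to a vertex $v$ by $k$ parallel edges. Join $v$ to $t$ by $q=\lceil e^{\sqrt k}\rceil$ internally disjoint paths of length $k$. Then $k=\Theta(\log^2n)$ and $q=\Theta(n/k)$.

Except with probability $q2^{-k}$, every path has an edge of weight at most $1/2$. These edges form an $s$–$t$ cut of range at most $1/2$. The $k$ parallel edges have range at most $1/2$ with probability only $(k+1)2^{-k}$. Every $s$–$t$ cut that avoids the parallel edges has at least $q$ edges. Hence, with high probability, polynomially many iterations still give approximation ratio at least $q/k=\Omega(n/\log^4n)$.

## 5. Conclusion

We showed that the $n^2$ lightest cuts bound the growth rate of all cuts, up to an arbitrarily small loss in the exponent. This gives the worst-case approximation ratio of the minimum range cut heuristic with $n^\kappa$ iterations for each fixed $0<\kappa<2$. It also shows that the heuristic has a polynomial worst-case advantage over plain contraction for every fixed odd connectivity $\lambda\ge3$.

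Several questions remain open.

- Our error terms are not optimized. Theorem 2 does not give the ratio for $l=\log_2n$ iterations, the other choice tested in [3]. We expect it to be $(2+o(1))\ln n/\ln l$.
- Our matching examples require $L$ to be even. The exact exponent for finding a minimum cut is therefore not determined when $\lambda$ is even.
- Our results concern the worst case. They do not explain why the heuristic so often found exact optima on the random networks of [3].
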